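# Upload-Optimal User Selection and Gradient Prediction for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast federated learning (FL) can converge when $U$ users share a few uplink resource blocks (RBs). As in the scheme of Chen, Poor, Saad and Cui, every user sends a short report at each iteration, and the base station (BS) selects the users that upload and predicts the updates of the others. Their convergence bound has an error floor and requires bounded gradient heterogeneity. We remove both limitations. For convex $C^2$ local losses and an $L$-smooth, $\vartheta$-strongly convex global loss, our algorithm reaches relative accuracy $\epsilon$ in $O(\sqrt{\kappa}\log(1/\epsilon))$ iterations, where $\kappa=L/\vartheta$, using $O(U\sqrt{\Lambda/\vartheta}\log(1/\epsilon))$ uploads in expectation. With one scalar per report, $\Lambda$ is a pointwise bound on the *arithmetic* mean of the $U$ largest eigenvalues of the global Hessian. With prediction, and $O(U+\log\kappa)$ scalars per report on average, it need only bound their *geometric* mean. These upload counts are optimal up to a constant among linear-span algorithms. We also give problems on which our algorithm halves the error with $O(U)$ uploads, while every linear-span algorithm without reports needs $\Omega(U\sqrt\kappa)$.

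*Index Terms*—Federated learning; user selection; gradient prediction; convergence time; lower bounds.

## I. Introduction

In wireless FL, one broadcast delivers the global model to all users, but each local update occupies an uplink RB of its own. When $U$ users share $R\ll U$ RBs, the training time is largely set by the number of uploads. The BS must therefore decide whose updates to collect and what to use in place of the rest.

Chen, Poor, Saad and Cui [1] let each user report the norm of its gradient. The BS samples users in proportion to these norms and predicts the missing models with a neural network. Assuming $\|\nabla F_i\|^2\le\zeta^1+\zeta^2\|\nabla F\|^2$ for the local losses $F_i$ and the global loss $F$, their Theorem 1 states that
$$\mathbb E[F(g_{\mu+1})-F(g^*)]\le\varpi^1_\mu+\varpi^2_\mu\,\mathbb E[F(g_\mu)-F(g^*)].$$
Even if every prediction is accepted, $\varpi^1_\mu=\zeta^1/(2L)$ and $\varpi^2_\mu=1+(\zeta^2-1)/\kappa$. The bound thus has an error floor, and it does not contract in the range $\zeta^2\ge1$ adopted in its proof.

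Other selection rules based on gradient information appear in [2]–[4]. The authors of [2] skip uploads that have changed little. The works [3] and [4] adapt the sampling probabilities to gradient norms, with gains that depend on the trajectory. Variance reduction [5] removes the error floor, and it is combined with acceleration in [6] and with local training in [7]. In particular, mini-batch Katyusha [6, Theorem 5.4] uses
$$O\Big(\big(U+R\sqrt\kappa+\sqrt{U\bar L/\vartheta}\,\big)\log(1/\epsilon)\Big)\tag{1}$$
uploads, where $\bar L\le UL$ is the weighted average of the local smoothness constants. Lower bounds of the same type are proved in [8], [9]. Faster rates are known when the local smoothness constants are very uneven [10] or the local Hessians are similar [11], [12]. However, these bounds depend on how the loss is split among the users, and for an unfavorable split (1) is no better than collecting every gradient at every iteration.

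A second line of work exploits low-dimensional structure. The methods in [13], [14] project new gradients onto earlier directions. The compression schemes in [15], [16] adapt to fixed matrices that dominate the Hessians. For least squares, [16] sends $\tilde O(\sum_j\sqrt{\sigma_j/\vartheta})$ numbers per user, where $\sigma_j$ are the Hessian eigenvalues, and we do not improve on its total traffic in that case. Our subject is user selection for general convex losses, whose leading eigenspaces may change from point to point.

This paper makes the following contributions.

- We replace the bound of [1] by exact linear convergence, with the iteration count of accelerated gradient descent and no heterogeneity assumption. The algorithm keeps the report, selection and prediction steps of [1], and adds reweighting, variance reduction and momentum.
- We bound the number of uploads by the spectrum of the global Hessian alone, for every split of $F$ into convex parts. One scalar per user replaces $\bar L/U$ in (1) by the arithmetic mean of the top $U$ eigenvalues, whenever that is smaller. Prediction replaces it by their geometric mean. We need neither a dominating matrix nor a Lipschitz Hessian.
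- We prove a matching lower bound for linear-span algorithms with arbitrary reports and local training. We also prove that every such algorithm without reports can be worse by a factor $\Omega(\sqrt\kappa)$.

Several ingredients are borrowed. The momentum step is that of [6]. Sampling by the distance to the span of earlier samples, analyzed through a determinant, comes from online column selection [17], and regression on sketches comes from [18]. Our volume estimate follows Aleksandrov's gradient-map argument from Monge–Ampère theory [19]. The lower bounds use Nesterov's chain [20], distributed as in [8], [9], [21]. To our knowledge, the new steps are Lemmas 1–3, which control the users' gradients by the global spectrum, and the separation in Theorem 3.

Section II gives the model. Section III presents the algorithm and its guarantees, Section IV discusses examples, and Section V concludes. The theorems are proved in the Appendix.

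## II. System Model and Problem Formulation

### A. Learning Model

One BS serves $U\ge2$ users. User $i$ has $K_i$ samples with average loss $F_i:\mathbb R^W\to\mathbb R$, where $W\ge U$. With $K=\sum_iK_i$ and $f_i=(K_i/K)F_i$, the task is to minimize $F=\sum_if_i$. We keep only the following hypotheses from [1, Appendix A].

**Assumption 1.** Each $f_i$ is convex and twice continuously differentiable, and $\vartheta I\preceq\nabla^2F(x)\preceq LI$ for all $x$, with $\vartheta>0$.

Let $g^*$ minimize $F$, and write $\delta(x)=F(x)-F(g^*)$ and $\kappa=L/\vartheta$. Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the eigenvalues of $\nabla^2F(x)$, and define
$$L_{\rm A}=\sup_x\frac1U\sum_{j=1}^U\sigma_j(x),\qquad L_{\rm G}=\sup_x\Big(\prod_{j=1}^U\sigma_j(x)\Big)^{1/U}.\tag{2}$$
Then $\vartheta\le L_{\rm G}\le L_{\rm A}\le L$. Finally, let $L_i\le L$ be the least Lipschitz constant of $\nabla f_i$, and let $\bar L=\sum_iL_i$.

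### B. Transmission Model

In each iteration the BS broadcasts a model. Every user computes its gradient there and sends a *report* of $q$ numbers. The BS then selects some users, each of which sends an *upload* of $W$ numbers.

There are $R\le U$ RBs, and a user occupies at most one at a time. Let $l^{\rm D}$ be the broadcast delay, and let $l^{\rm U}$ be the largest upload delay over all users and RBs. An iteration with $N$ uploads takes time at most
$$l^{\rm D}+\Big(\Big\lceil\frac UR\Big\rceil\frac qW+\Big\lceil\frac NR\Big\rceil\Big)l^{\rm U}.\tag{3}$$
As in [1], we neglect computation time, quantization and scheduling messages. We do charge for the reports.

### C. Problem Formulation

Training starts from $g_0=0$, and a bound $\Gamma>0$ with $\Gamma\ge\delta(g_0)$ is known. For nonnegative losses, $F(g_0)$ is such a bound. Given $\epsilon\in(0,1/2]$, the BS must output a model $g$ with $\mathbb E\,\delta(g)\le\epsilon\Gamma$. We seek to minimize the expected number of uploads and the expected convergence time, which is the sum of the iteration times.

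## III. Reducing the Convergence Time

The algorithm takes a parameter $\Lambda\in[\vartheta,L]$ and runs in stages $s=0,1,\dots$. A stage has $M$ epochs of $m$ iterations each. With $\Gamma_s=2^{-s}\Gamma$, set
$$\begin{gathered}m=\big\lceil\sqrt{L/\Lambda}\,\big\rceil,\qquad M=\big\lceil800\sqrt{\Lambda/\vartheta}\,\big\rceil,\qquad\lambda=\frac1{6400\,m^2\Lambda},\\ \tau=\sqrt{\lambda\vartheta},\qquad\beta=\frac1{2m},\qquad\rho_s^2=\frac{\Gamma_s}{10\lambda UM}.\end{gathered}\tag{4}$$

An epoch begins with all users uploading their gradients at an *anchor* $\tilde x$. If $x_\mu$ is the model broadcast at iteration $\mu$, the BS then lacks only the increments
$$\Delta_{i,\mu}=\nabla f_i(x_\mu)-\nabla f_i(\tilde x).$$

### A. Prediction of the Local Gradients

The BS uses a prediction $\hat\Delta_{i,\mu}$ of each increment and an estimate $E_{i,\mu}$ of its error. There are two modes.

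*Norm mode.* Nothing is predicted, so $\hat\Delta_{i,\mu}=0$. User $i$ reports the single number $E_{i,\mu}=\|\Delta_{i,\mu}\|$.

*Prediction mode.* Let $n_\mu$ be the number of uploads made in the current epoch before iteration $\mu$, including the $U$ anchor uploads. Put $q_\mu=36(n_\mu+\lceil\ln m\rceil)$. Shared randomness supplies a fresh $q_\mu\times W$ matrix $\Phi_\mu$ with independent $\mathcal N(0,1/q_\mu)$ entries. User $i$ reports $\Phi_\mu\nabla f_i(x_\mu)$, from which the BS obtains $\Phi_\mu\Delta_{i,\mu}$.

The BS considers the users in the order $1,\dots,U$. Let $V_{i,\mu}$ be the span of all increments selected so far in the epoch, including those selected before user $i$ in the current iteration. Define
$$\hat\Delta_{i,\mu}=\arg\min_{v\in V_{i,\mu}}\|\Phi_\mu(\Delta_{i,\mu}-v)\|,\qquad E_{i,\mu}=\|\Phi_\mu(\Delta_{i,\mu}-\hat\Delta_{i,\mu})\|.\tag{5}$$
Both $E_{i,\mu}$ and the regression coefficients are determined by the sketches. Hence the BS can make all selections of an iteration before receiving any of its uploads.

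### B. User Selection and RB Allocation

In stage $s$, the BS selects user $i$, written $a_{i,\mu}=1$, with probability
$$p_{i,\mu}=\min\{1,\,E_{i,\mu}/\rho_s\},\tag{6}$$
using a fresh coin. Otherwise $a_{i,\mu}=0$. The selected users upload in groups of $R$. Any assignment of RBs within a group meets (3), including the min-max assignment of [1].

### C. Update of the Global Model

The BS estimates $\nabla F(x_\mu)$ by
$$G_\mu=\nabla F(\tilde x)+\sum_{i=1}^U\hat\Delta_{i,\mu}+\sum_{i:\,a_{i,\mu}=1}\frac{\Delta_{i,\mu}-\hat\Delta_{i,\mu}}{p_{i,\mu}}.\tag{7}$$
The last sum cancels the bias of the predictions. Algorithm 1 gives the complete procedure.

> **Algorithm 1** (stage $s$, with input $g_s$)
>
> 1. Set $y_0=z_0=g_s$.
> 2. For $\mu=0,\dots,mM-1$:
>    - If $m$ divides $\mu$, start an epoch. Take $\tilde x=g_s$ if $\mu=0$, and $\tilde x=\frac1m\sum_{\nu=\mu-m}^{\mu-1}y_\nu$ otherwise. Broadcast $\tilde x$ and collect every $\nabla f_i(\tilde x)$.
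>    - Broadcast $x_\mu=\tau z_\mu+\beta\tilde x+(1-\tau-\beta)y_\mu$ and collect the reports.
>    - Select users by (6), collect their gradients, and form $G_\mu$ by (7).
>    - Set $y_{\mu+1}=x_\mu-\lambda G_\mu$ and $z_{\mu+1}=z_\mu-(\lambda/\tau)G_\mu$.
> 3. Return $g_{s+1}=\frac1{mM}\sum_{\mu=0}^{mM-1}y_\mu$.

### D. Analysis of Convergence, Implementation, and Complexity

#### 1) Convergence

Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold, and let $\Lambda\in[\vartheta,L]$ satisfy*
$$\Lambda\ge\min\{L_{\rm A},\bar L/U\}\ \text{ in norm mode},\qquad\Lambda\ge\min\{L_{\rm G},\bar L/U\}\ \text{ in prediction mode}.$$
*Then, for every $s\ge0$,*
$$\mathbb E[F(g_s)-F(g^*)]\le2^{-s}\,\Gamma.\tag{8}$$
*Each stage has $mM=O(\sqrt\kappa)$ iterations and uses at most*
$$20\,UM=O\big(U\sqrt{\Lambda/\vartheta}\big)$$
*uploads in expectation, including the anchor uploads. In prediction mode, the expected report length averaged over a stage is at most $36(20U+\lceil\ln m\rceil)$.*

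*Proof.* See Appendix A. ∎

The bound (8) has no error floor and does not involve $\zeta^1$ or $\zeta^2$. The choice $\Lambda=\max\{\vartheta,\bar L/U\}$ shows that the upload count is never of larger order than (1). No accuracy is assumed of the predictor. The proof shows that many large prediction errors would force a large Hessian determinant on some $U$-dimensional subspace, which (2) rules out.

**Corollary 1.** *Under the hypotheses of Theorem 1, and with $W\ge U(U+\ln\kappa)/R$ in prediction mode, the expected convergence time, including all reports, is*
$$O\Big(\Big[\sqrt\kappa\,(l^{\rm D}+l^{\rm U})+\frac UR\sqrt{\frac\Lambda\vartheta}\;l^{\rm U}\Big]\log\frac1\epsilon\Big).\tag{9}$$

*Proof.* Run $\lceil\log_2(1/\epsilon)\rceil$ stages, and sum (3) over the iterations and anchor collections, using $\lceil N/R\rceil\le1+N/R$. The expected average of $\lceil U/R\rceil q/W$ is $O(1)$. This follows from $W\ge U$ in norm mode and from the stated condition in prediction mode. ∎

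We next show that the upload count cannot be improved. Call an algorithm, possibly randomized, *linear-span* if it obeys three rules.

- Users access their losses through gradient evaluations, of which they may make any number.
- Each point at which a user evaluates its gradient, and each vector it uploads, lies in the span of all earlier uploads and that user's earlier gradients.
- The output lies in the span of the uploads.

Reports are unrestricted, and Algorithm 1 is linear-span in both modes. An algorithm is *report-free* if the BS receives nothing except the uploads it requests.

**Theorem 2.** *Let $\Lambda>\vartheta$ and $\epsilon\in(0,1/2)$. For all sufficiently large $W$, there is an instance satisfying Assumption 1 with $\nabla^2F\preceq\Lambda I$ on which every linear-span algorithm with $\mathbb E\,\delta(g)\le\epsilon\,\delta(g_0)$ makes at least*
$$\frac{\lfloor U/2\rfloor}4\Big(\sqrt{\Lambda/\vartheta}-1\Big)\ln\frac1{2\epsilon}$$
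*uploads in expectation.*

*Proof.* See Appendix B. ∎

This instance has $L_{\rm G}\le L_{\rm A}\le\Lambda$. For $\Lambda\ge2\vartheta$, $\epsilon\le1/4$ and large $W$, the optimal upload count of linear-span algorithms is therefore $\Theta(U\sqrt{\Lambda/\vartheta}\log(1/\epsilon))$ on each of the classes $\{L_{\rm A}\le\Lambda\}$ and $\{L_{\rm G}\le\Lambda\}$. The time (9) is also order-optimal if the upload delays are equal, $l^{\rm D}=O(l^{\rm U})$ and $R\le U\sqrt{\Lambda/L}$, because its second term then dominates.

The next theorem shows that the gain over (1) cannot be obtained by analyzing report-free methods more carefully.

**Theorem 3.** *Let $k\ge3$ be an integer and $\kappa=4k^2+1$. There is a finite family of instances satisfying Assumption 1, all with the same $F$ and with $L_1=\dots=L_U$, such that*
$$L_{\rm A}\le\vartheta\,(1+4k^3/U),\qquad L_{\rm G}\le\vartheta\,\kappa^{k/U}.$$
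*Every report-free linear-span algorithm with $\mathbb E\,\delta(g)\le\delta(g_0)/2$ on all these instances makes at least $\lfloor U/2\rfloor(k-2)/4=\Omega(U\sqrt\kappa)$ expected uploads on one of them.*

*Proof.* See Appendix C. ∎

On this family, one stage of Algorithm 1 with $\Gamma=\delta(g_0)$ halves the error using $O(U)$ uploads. This holds in norm mode when $U\ge k^3$, and in prediction mode when $U\ge k\ln\kappa$. Measured in upload delays, the time (9) is then $O(\sqrt\kappa+U/R)$, against $\Omega(\sqrt\kappa\,U/R)$ without reports, for equal delays and $l^{\rm D}=O(l^{\rm U})$.

#### 2) Implementation

The BS must know $L$, $\vartheta$, $\Lambda$ and $\Gamma$. It does not need the individual $L_i$, and no user has to upload at every iteration. In norm mode each user stores its anchor gradient, and the reporting overhead is one scalar, as in [1]. In prediction mode the users keep no state, and the BS stores the uploads of the current epoch.

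#### 3) Complexity

Every user computes a gradient at every iteration, as in [1], so the savings concern the uplink. In prediction mode, a report costs a user $O(q_\mu W)$ further operations. The BS needs $O(q_\mu^2W)$ operations to sketch its stored vectors and $O(q_\mu^3)$ to solve (5) by incremental QR factorization. We have not optimized the numerical constants, and they are large.

## IV. Examples and Discussion

The following comparisons are analytical.

*Outlying eigenvalues.* Suppose that at every point at most $U/\ln\kappa$ eigenvalues exceed some $\Lambda_0\ge\vartheta$. Then $L_{\rm G}\le\Lambda_0\kappa^{1/\ln\kappa}=e\Lambda_0$. With prediction, these eigenvalues affect the upload count only by a constant, however large they are and however their eigenvectors move.

*Power-law spectra.* Suppose that $L=\sup_x\sigma_1(x)$ and $\sigma_j(x)\le\vartheta+Lj^{-\alpha}$ for a fixed $\alpha>1$. Then $L_{\rm A}=O(\vartheta+L/U)$. For $j\le U$ we have $\vartheta+Lj^{-\alpha}\le(U/j)^\alpha(\vartheta+LU^{-\alpha})$. Since $U^U/U!\le e^U$, it follows that $L_{\rm G}\le e^\alpha(\vartheta+LU^{-\alpha})$. Table I lists the resulting guarantees.

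**Table I.** Order of the upload bound per halving of the error.

| Method | Uploads |
|---|---|
| Accelerated gradient descent [20] | $U\sqrt\kappa$ |
| Katyusha [6], $R=1$ | from $U+\sqrt{U\kappa}$ to $U\sqrt\kappa$, depending on $\bar L$ |
| Algorithm 1, norm mode | $U+\sqrt{U\kappa}$ |
| Algorithm 1, prediction mode | $U+U^{1-\alpha/2}\sqrt\kappa$ |

Prediction improves on even the most favorable case of (1). If $\alpha\ge2$, $\kappa\ge U^2$ and $W$ is as in Corollary 1, a single RB gives a time bound of the same order as accelerated gradient descent with $U$ RBs.

*Moving eigenspaces.* For quadratic losses, projecting onto the span of the users' top eigenvectors gives $\bar L\le UL_{\rm A}$, so the norm-mode bound already follows from (1). This inequality fails for general convex losses: the family in Theorem 3 has $\bar L=\Theta(UL)$.

Pointwise spectral bounds are also weaker than domination by one matrix. For $F(x)=c\ln\sum_je^{x_j}+\frac\vartheta2\|x\|^2$, the Hessian of the first term has trace at most $c$, so $L_{\rm A}\le\vartheta+c/U$. Yet each of its diagonal entries equals $c/4$ somewhere, so every dominating matrix has trace at least $cW/4$.

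## V. Conclusion

We have shown that report-based user selection and prediction give exact, accelerated convergence under a subset of the hypotheses of [1]. The number of uploads is controlled by a mean of the $U$ largest eigenvalues of the global Hessian: the arithmetic mean with norm reports, and the geometric mean with prediction. Among linear-span algorithms these counts are optimal, and they cannot be attained without reports. Our lower bounds do not cover other algorithms, and they do not show that the first term of (9) is necessary for every spectrum.

## Appendix

### A. Proof of Theorem 1

Fix an anchor $\tilde x$, and define
$$\begin{aligned}\Delta_i(x)&=\nabla f_i(x)-\nabla f_i(\tilde x),\\ D_i(x)&=f_i(\tilde x)-f_i(x)-\langle\nabla f_i(x),\tilde x-x\rangle,\\ \varphi_i(u)&=f_i(\tilde x+u)-f_i(\tilde x)-\langle\nabla f_i(\tilde x),u\rangle.\end{aligned}$$
Let $D=\sum_iD_i$ and $\varphi=\sum_i\varphi_i$. By convexity, $D_i\ge0$. Since $f_i$ lies above its tangent planes at $\tilde x$ and at $x$,
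$$\varphi_i(u)\ge\max\{0,\ \langle\Delta_i(x),u\rangle-D_i(x)\}\qquad\text{for all }x,u.\tag{10}$$

**Lemma 1.** *For every $x$,*
$$\Big(\sum_i\|\Delta_i(x)\|\Big)^2\le2\pi U\min\{L_{\rm A},\bar L/U\}\,D(x).$$

*Proof.* The standard inequality $\|\Delta_i(x)\|^2\le2L_iD_i(x)$ [20, Theorem 2.1.5] and Cauchy–Schwarz bound the left side by $2\bar LD(x)$.

For the other bound, let $P$ be the orthogonal projection onto a $U$-dimensional subspace containing every $\Delta_i(x)$, and let $u_t\sim\mathcal N(0,tP)$. Gaussian integration by parts and Ky Fan's maximum principle give
$$\frac d{dt}\mathbb E\,\varphi(u_t)=\frac12\,\mathbb E\operatorname{tr}\big(P\nabla^2F(\tilde x+u_t)\big)\le\frac{UL_{\rm A}}2,$$
so $\mathbb E\,\varphi(u_t)\le tUL_{\rm A}/2$. In (10), use the second term when $\langle\Delta_i(x),u_t\rangle>0$ and the first otherwise. This yields
$$\mathbb E\,\varphi_i(u_t)\ge\sqrt{t/(2\pi)}\,\|\Delta_i(x)\|-D_i(x)/2.$$
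Summing over $i$, we obtain
$$\sum_i\|\Delta_i(x)\|\le\sqrt{\pi/2}\,\big(\sqrt t\,UL_{\rm A}+D(x)/\sqrt t\big).$$
The infimum over $t>0$ is $\sqrt{2\pi UL_{\rm A}D(x)}$. ∎

**Lemma 2.** *For $j=1,\dots,U$, take a user $i_j$, a point $w_j$ and a weight $\theta_j\ge0$, such that $\sum_{j:\,i_j=i}\theta_j\le1$ for every user $i$. Put $v_j=\theta_j\Delta_{i_j}(w_j)$ and $\eta=\sum_j\theta_jD_{i_j}(w_j)$. Then the $U$-dimensional volume $\mathcal V$ of the parallelepiped spanned by $v_1,\dots,v_U$ satisfies*
$$\mathcal V^{2/U}\le16e\,L_{\rm G}\,\eta/U.$$

*Proof.* We may assume that $H=\operatorname{span}\{v_j\}$ has dimension $U$. By (10) and the condition on the weights,
$$\varphi(u)\ge\sum_jt_j\theta_j\varphi_{i_j}(u)\ge\Big\langle\sum_jt_jv_j,\,u\Big\rangle-\eta\qquad\text{for all }t\in[0,1]^U.\tag{11}$$

Let $\psi$ be the restriction of $\varphi$ to $H$. It is strongly convex, so $\nabla\psi:H\to H$ is a bijection. By Cauchy interlacing, $\det\nabla^2\psi\le L_{\rm G}^U$ everywhere. Consider the sets
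$$Q=\Big\{\sum_jt_jv_j:\ t\in[\tfrac14,\tfrac34]^U\Big\},\qquad C=\Big\{u\in H:\ \sum_j|\langle v_j,u\rangle|\le4\eta\Big\}.$$
Their volumes are $2^{-U}\mathcal V$ and $(8\eta)^U/(U!\,\mathcal V)$, respectively.

Take $y\in Q$, and choose $u\in H$ with $\nabla\psi(u)=y$. Convexity and $\psi(0)=0$ give $\psi(u)\le\langle y,u\rangle$. Applying (11) to $y+\frac14\sum_j\operatorname{sign}(\langle v_j,u\rangle)v_j$ gives
$$\psi(u)\ge\langle y,u\rangle+\frac14\sum_j|\langle v_j,u\rangle|-\eta.$$
Hence $u\in C$, which shows that $Q\subseteq\nabla\psi(C)$. By change of variables,
$$2^{-U}\mathcal V\le\int_C\det\nabla^2\psi\le L_{\rm G}^U\,\frac{(8\eta)^U}{U!\,\mathcal V}.$$
The claim follows from $U!\ge(U/e)^U$. ∎

Now fix a stage $s$. Write $\rho=\rho_s$, $D_\mu=D(x_\mu)$ for the current anchor, and $e_\mu=G_\mu-\nabla F(x_\mu)$.

**Lemma 3.** *Given the history before iteration $\mu$, the error $e_\mu$ has mean zero. For any epoch, the number $N$ of selections satisfies*
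$$\mathbb EN\le6U+\frac{400\,m\Lambda}{\rho^2}\sum_\mu\mathbb ED_\mu,\tag{12}$$
*and*
$$\sum_\mu\mathbb E\|e_\mu\|^2\le25U\rho^2+1600\,m\Lambda\sum_\mu\mathbb ED_\mu,\tag{13}$$
*where the sums run over the epoch.*

*Proof.* **Step 1: the sketches.** In prediction mode, condition on the history before $\Phi_\mu$ is drawn. The earlier selected increments and the $U$ current increments lie in a fixed subspace of some dimension $d$ with $1\le d\le n_\mu$. On this subspace, $\Phi_\mu$ acts as a $q\times d$ Gaussian matrix $A$, where $q=q_\mu$. Let $\omega_-$ and $\omega_+$ be its extreme singular values. Almost surely $\omega_->0$, so the minimizer in (5) is unique, and
$$\omega_-\|\Delta_{i,\mu}-\hat\Delta_{i,\mu}\|\le E_{i,\mu}\le\omega_+\operatorname{dist}(\Delta_{i,\mu},V_{i,\mu}).\tag{14}$$
Call the iteration *good* if $\frac12\le\omega_-\le\omega_+\le\frac32$, and *bad* otherwise.

By [22, Theorem II.13], each of the events $\omega_+>1+\sqrt{d/q}+t$ and $\omega_-<1-\sqrt{d/q}-t$ has probability at most $e^{-qt^2/2}$. Since $\sqrt{d/q}\le1/6$, taking $t=1/3$ gives
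$$\mathbb P(\text{bad})\le2e^{-2n_\mu}/m^2\le1/m.\tag{15}$$

Next, $\omega_-^{-2}\le\operatorname{tr}(A^{\mathsf T}A)^{-1}$. Each diagonal entry of $(A^{\mathsf T}A)^{-1}$ is distributed as $q/\chi^2_{q-d+1}$, which has second moment $q^2/((q-d-1)(q-d-3))\le4$. Thus $(\mathbb E\,\omega_-^{-4})^{1/2}\le2n_\mu$. Cauchy–Schwarz and $n_\mu\ge2$ give
$$\mathbb E[\omega_-^{-2}\mathbf 1_{\rm bad}]\le2\sqrt2\,n_\mu e^{-n_\mu}/m\le1/m.\tag{16}$$
In norm mode, set $V_{i,\mu}=\{0\}$ and $\omega_\pm=1$. Then (14) holds and every iteration is good.

**Step 2: the variance.** If $p_{i,\mu}=0$, the prediction is exact by (14). Therefore
$$e_\mu=\sum_{i:\,p_{i,\mu}>0}\Big(\frac{a_{i,\mu}}{p_{i,\mu}}-1\Big)(\Delta_{i,\mu}-\hat\Delta_{i,\mu}).$$
Both $p_{i,\mu}$ and $\hat\Delta_{i,\mu}$ are determined before $a_{i,\mu}$ is drawn, so the summands are martingale differences in $i$. The conditional second moment of a summand is $(1/p_{i,\mu}-1)\|\Delta_{i,\mu}-\hat\Delta_{i,\mu}\|^2$. It vanishes if $p_{i,\mu}=1$. Otherwise $E_{i,\mu}=\rho p_{i,\mu}$, and by (14) it is at most $\rho^2p_{i,\mu}\omega_-^{-2}$.

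Separating good and bad iterations and using (16), we find
$$\mathbb E\|e_\mu\|^2\le4\rho^2\,\mathbb E\sum_ip_{i,\mu}+\rho^2U/m.$$
In particular, $e_\mu$ is square-integrable with conditional mean zero, and all iterates are square-integrable. The sum over the epoch is at most $\rho^2(4\mathbb EN+U)$, so (13) follows from (12).

**Step 3: the count from Lemma 1.** By (15), bad iterations contribute at most $U$ to $\mathbb EN$. Suppose that $\Lambda\ge\min\{L_{\rm A},\bar L/U\}$. In a good iteration, (14) and Lemma 1 give
$$\sum_ip_{i,\mu}\le\frac3{2\rho}\sqrt{2\pi U\Lambda D_\mu}\le\frac Um+\frac{4m\Lambda D_\mu}{\rho^2}.$$
Summing over the epoch proves (12) in this case.

**Step 4: the count from Lemma 2.** The remaining case is prediction mode with $\Lambda\ge L_{\rm G}$. Let $\gamma=\rho^2/(400m\Lambda)$. Call a pair $(i,\mu)$ *cheap* if iteration $\mu$ is good and $D_i(x_\mu)\le\gamma p_{i,\mu}$. This property is determined before $a_{i,\mu}$ is drawn. The other pairs in good iterations have $p_{i,\mu}<D_i(x_\mu)/\gamma$, so they contribute at most $\gamma^{-1}\sum_\mu\mathbb ED_\mu$ to $\mathbb EN$.

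Let $b_i$ be the number of selected cheap pairs of user $i$ in the epoch, and let $b=\sum_ib_i$. To prove (12), it suffices to show that $\mathbb Eb\le5U$.

The *rank* $r_{i,\mu}$ of a cheap pair is one plus the number of earlier selected cheap pairs of the same user. Call the pair *unlikely* if $p_{i,\mu}\le r_{i,\mu}/(4m)$. This property is also determined before the draw. Each user has $m$ pairs, and $r_{i,\mu}\le b_i+1$. Hence the number $b'$ of selected unlikely pairs satisfies
$$\mathbb Eb'=\mathbb E\sum_{(i,\mu)\text{ unlikely}}p_{i,\mu}\le\frac{\mathbb Eb+U}4.\tag{17}$$

Call a selected cheap pair *late* if $r_{i,\mu}>b_i/2$. User $i$ has $\lceil b_i/2\rceil$ late pairs, and the reciprocals of their ranks sum to at most $\lceil b_i/2\rceil/(\lfloor b_i/2\rfloor+1)\le1$.

We claim that fewer than $U$ late pairs fail to be unlikely. Otherwise, choose $U$ such pairs and give each the weight
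$$\theta=\frac1{4mp_{i,\mu}}<\frac1{r_{i,\mu}}.$$
These weights satisfy the hypothesis of Lemma 2. Since the pairs are cheap, $\eta\le U\gamma/(4m)$.

List the chosen pairs in order of selection. For each of them, $V_{i,\mu}$ contains the increments of all its predecessors. By (6) and (14),
$$\operatorname{dist}(\theta\Delta_{i,\mu},V_{i,\mu})\ge\theta\cdot\frac23\rho\,p_{i,\mu}=\frac\rho{6m}.$$
Gram–Schmidt orthogonalization therefore gives $\mathcal V\ge(\rho/(6m))^U$. Lemma 2 now yields
$$\frac{\rho^2}{36m^2}\le\frac{4eL_{\rm G}\gamma}m\le\frac{e\rho^2}{100m^2},$$
which is false because $36e<100$. This proves the claim.

There are at least $b/2$ late pairs, so $b/2\le U+b'$. Taking expectations and using (17) gives $\mathbb Eb\le5U$. ∎

**Analysis of a stage.** Let $\Psi_\mu=\delta(y_\mu)+\frac\vartheta2\|z_\mu-g^*\|^2$. Let $\mathbb E_\mu$ denote expectation given the history before iteration $\mu$, and write $h=\nabla F(x_\mu)$. By (4), we have $\lambda\le1/L$, $\tau^2=\lambda\vartheta$ and $\tau+\beta\le1$. Smoothness and $\mathbb E_\mu e_\mu=0$ give
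$$\begin{aligned}\mathbb E_\mu\delta(y_{\mu+1})&\le\delta(x_\mu)-\tfrac\lambda2\|h\|^2+\tfrac\lambda2\mathbb E_\mu\|e_\mu\|^2,\\ \tfrac\vartheta2\mathbb E_\mu\|z_{\mu+1}-g^*\|^2&=\tfrac\vartheta2\|z_\mu-g^*\|^2+\tau\langle h,g^*-z_\mu\rangle+\tfrac\lambda2\|h\|^2+\tfrac\lambda2\mathbb E_\mu\|e_\mu\|^2.\end{aligned}$$
The definition of $x_\mu$ implies
$$\tau(g^*-z_\mu)=\tau(g^*-x_\mu)+\beta(\tilde x-x_\mu)+(1-\tau-\beta)(y_\mu-x_\mu).$$
Using convexity for the first and third terms, and the definition of $D_\mu$ for the second, we get
$$\delta(x_\mu)+\tau\langle h,g^*-z_\mu\rangle\le\beta\big(\delta(\tilde x)-D_\mu\big)+(1-\tau-\beta)\delta(y_\mu).$$
Consequently,
$$\mathbb E_\mu\Psi_{\mu+1}\le\Psi_\mu-\tau\delta(y_\mu)+\beta\big(\delta(\tilde x)-\delta(y_\mu)\big)-\beta D_\mu+\lambda\mathbb E_\mu\|e_\mu\|^2.\tag{18}$$

We sum (18) over the stage, using three bounds.

- Strong convexity gives $\Psi_0\le2\delta(g_s)$.
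- By Jensen's inequality, $m\delta(\tilde x)$ in each epoch after the first is at most the sum of $\delta(y_\mu)$ over the previous epoch. The terms $\beta(\delta(\tilde x)-\delta(y_\mu))$ thus total at most $\beta m\,\delta(g_s)=\delta(g_s)/2$.
- By (13) and (4), $\lambda\sum_\mu\mathbb E\|e_\mu\|^2\le\frac52\Gamma_s+\frac1{4m}\sum_\mu\mathbb ED_\mu$.

Since $\Psi_{mM}\ge0$, we obtain
$$\tau\sum_\mu\mathbb E\,\delta(y_\mu)+\frac1{4m}\sum_\mu\mathbb ED_\mu\le\frac52\big(\mathbb E\,\delta(g_s)+\Gamma_s\big).\tag{19}$$

Assume inductively that $\mathbb E\,\delta(g_s)\le\Gamma_s$, so that the right side of (19) is at most $5\Gamma_s$. Because $\tau mM\ge10$, Jensen's inequality gives $\mathbb E\,\delta(g_{s+1})\le\Gamma_s/2$. This proves (8).

Inequality (19) also gives $\sum_\mu\mathbb ED_\mu\le20m\Gamma_s$. By (12), the expected number of uploads in the stage, including the anchor uploads, is at most
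$$7UM+\frac{400m\Lambda}{\rho_s^2}\cdot20m\Gamma_s=19.5\,UM.$$
Finally, $n_\mu$ is at most the number of uploads in its epoch. Hence $\sum_\mu\mathbb En_\mu\le20mUM$, which gives the stated report length. ∎

### B. Proof of Theorem 2

Put
$$B=\lfloor U/2\rfloor,\qquad c=\frac{\Lambda-\vartheta}4,\qquad\xi=\frac{\sqrt\Lambda-\sqrt\vartheta}{\sqrt\Lambda+\sqrt\vartheta},$$
so that $c(1-\xi)^2=\vartheta\xi$. Choose $n\ge2$ with $\xi^{2n}\le\epsilon$, and let $W\ge\max\{nB,U\}$. On $\mathbb R^n$, define the links
$$\begin{gathered}\phi_0(u)=-c(1-\xi)u_1,\qquad\phi_n(u)=\tfrac c2(1-\xi)u_n^2,\\ \phi_j(u)=\tfrac c2(u_j-u_{j+1})^2\quad(1\le j<n).\end{gathered}$$
Take $B$ disjoint blocks of $n$ coordinates. In block $b$, user $2b-1$ holds the odd links and user $2b$ holds the even links. The loss $f_i$ is the sum of the links of user $i$ and $\frac\vartheta{2U}\|x\|^2$. Every $f_i$ is convex, and Gershgorin's theorem gives $\vartheta I\preceq\nabla^2F\preceq\Lambda I$.

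Substitution shows that the minimizer in each block is $u^*_j=\xi^j$. The loss gap of a block is the quadratic part of its loss evaluated at $u-u^*$. Suppose that $u_j=0$ for all $j>r$, where $r<n$. The terms involving only coordinates beyond $r$ then contribute
$$\frac{c(1-\xi)^2+\vartheta}2\sum_{j=r+1}^{n-1}\xi^{2j}+\frac{c(1-\xi)+\vartheta}2\,\xi^{2n}=\frac{\vartheta\,\xi^{2r+2}}{2(1-\xi)}.$$
For $r=0$ this is the whole initial gap. The relative gap of the block is therefore at least $\xi^{2r}-\epsilon$, and this bound also holds trivially for $r\ge n$.

Let $\mathcal E_r$ be the span of the first $r$ coordinates of a block. Within that block, the gradient of a user that does not hold link $r$ maps $\mathcal E_r$ into itself. The holder of link $r$ does not hold link $r+1$, so its gradient maps $\mathcal E_{r+1}$ into itself. By induction, after $r_b$ uploads from users $2b-1$ and $2b$, the block-$b$ part of every upload lies in $\mathcal E_{r_b}$.

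If $N$ is the total number of uploads, then $\sum_br_b\le N$. Jensen's inequality gives
$$\epsilon\ge\frac{\mathbb E\,\delta(g)}{\delta(g_0)}\ge\xi^{2\mathbb EN/B}-\epsilon.$$
The theorem follows from $\ln(1/\xi)\le2/(\sqrt{\Lambda/\vartheta}-1)$. ∎

### C. Proof of Theorem 3

Let $B=\lfloor U/2\rfloor$, $c=\vartheta k^2$ and $W\ge\max\{U,k+1\}$. Let $\chi:\mathbb R\to\mathbb R$ be a convex $C^2$ function that vanishes on $(-\infty,0]$ and whose second derivative is supported in $[0,1]$ with maximum $4c$. For $j=1,\dots,k-1$, independently draw $\pi(j)$ uniformly from the $B$ users in $\{1,\dots,2B\}$ that have the parity of $j$. Set
$$f_i(x)=\frac1U\Big(\frac\vartheta2\|x\|^2-x_1\Big)+\chi(x_{k+1}-i)+\frac c2\sum_{j:\,\pi(j)=i}(x_j-x_{j+1})^2.$$
The family consists of all outcomes of $\pi$.

The sum $F$ does not depend on $\pi$, and $L_i=4c+\vartheta/U$ for every $i$. At any point, at most one of the terms $\chi''(x_{k+1}-i)$ is nonzero. Hence $\nabla^2F-\vartheta I$ is positive semidefinite, with rank at most $k$ and norm at most $4c$. This gives Assumption 1 with $\kappa=4k^2+1$, and the stated bounds on $L_{\rm A}$ and $L_{\rm G}$.

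Let $\mathcal E_j$ be the span of the first $j$ coordinates. We have $F(0)=0$. Setting $x_1=\dots=x_k=1/(\vartheta k)$ and the other coordinates to zero shows that $F(g^*)\le-k/(2c)$. For $x\in\mathcal E_j$ with $j<k$, Cauchy–Schwarz gives $F(x)\ge-x_1+cx_1^2/(2j)\ge-j/(2c)$. Therefore
$$\delta(x)\ge(1-j/k)\,\delta(g_0)\qquad\text{for }x\in\mathcal E_j,\ 1\le j\le k.\tag{20}$$

List the uploads in order, breaking ties by user index, and divide them into phases. Phase $j$ starts when phase $j-1$ ends, or at the outset if $j=1$. It ends with the next upload of user $\pi(j)$.

The gradient of every user other than $\pi(j)$ maps $\mathcal E_j$ into itself. By parity, $\pi(j)\ne\pi(j+1)$, so the gradient of user $\pi(j)$ maps $\mathcal E_{j+1}$ into itself. By induction, during phase $j$ user $\pi(j)$ works within $\mathcal E_{j+1}$ and all other users work within $\mathcal E_j$. If $J$ phases are completed, the output thus lies in $\mathcal E_{J+1}$. By (20), halving the error requires $\mathbb EJ\ge k/2-1$.

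Condition on the algorithm's randomness and on $\pi(1),\dots,\pi(j-1)$. No gradient evaluated before phase $j$ depends on the later values of $\pi$, so $\pi(j)$ is still uniform over its $B$ candidates. Since there are no reports, the requests of the BS up to the end of phase $j$ coincide with those it would make if links $j,j+1,\dots$ were deleted.

Suppose that this reference run calls $t\le B$ distinct candidates from the start of phase $j$ onward. The phase is then completed with probability $t/B$, and its expected number of uploads is at least
$$\sum_{r=1}^t\Big(1-\frac{r-1}B\Big)\ge\frac t2.$$
Summing over the phases gives $\mathbb EN\ge\frac B2\,\mathbb EJ\ge B(k-2)/4$. This is an average over $\pi$, so the bound holds for at least one instance. ∎
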